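# Learning the Complexity of Arbitrarily Noisy Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

The limited-structured complexity of a quantum state measures the depth that a prescribed circuit architecture needs to reach a given fidelity with it. Wu et al. (2025) proposed learning this quantity for weakly noisy states. We give an algorithm for arbitrary mixed states. It estimates the best achievable fidelity and returns a nearly optimal circuit with exactly the prescribed depth and layout. At fixed accuracy, it takes polynomial time for constant-depth architectures of bounded treewidth, and quasi-polynomial time for one-dimensional circuits of polylogarithmic depth. With no geometric assumption, we also learn in polynomial time a classical description that predicts the fidelity of the state with every constant-depth circuit state. Finding the best circuit is NP-hard already at depth seven in two dimensions, even without noise. In two dimensions our running time is optimal up to a logarithm in the exponent, under the quantum exponential time hypothesis.

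## 1 Introduction

Circuit complexity separates trivial from topological phases of matter and measures what a quantum device has produced. It also has an operational form, in terms of the measurements that tell a state apart from the maximally mixed state (Brandão et al., 2021). Laboratory states are mixed, and their preparation is only partly known. Wu et al. (2025) therefore introduced the *limited-structured (LS) complexity*, which asks how deep a circuit of a given architecture must be to approximate the state. Their main theorem states a polynomial-time prediction algorithm for outputs of depth-$O(\log n)$ circuits with Pauli noise of strength $O(1/n)$. Its guarantee is formulated through a surrogate loss, which we discuss in Section 3.

Other learning algorithms address parts of this problem. Noiseless shallow states on lattices can be learned and tested if the output may use greater depth and ancillas (Huang et al., 2024; Landau & Liu, 2024; Kim et al., 2024). For arbitrary inputs, one can find the closest product state (Bakshi et al., 2024; Bao et al., 2026) or the closest matrix product state of constant bond dimension (Cedillo Vayson de Pradenne & Cotler, 2026). These results do not determine the best fidelity at a given depth in a given architecture. We ask: *given copies of a state about which nothing is promised, for which architectures can its LS complexity be learned efficiently?*

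We answer in three steps. Let $K$ bound the depth and the size of light cones, and let $\epsilon$ be the accuracy.

Theorem 1 constructs, in time $n^{\mathrm{poly}(K/\epsilon)}$, a classical description that predicts the fidelity with all such circuits at once. Their connectivity is arbitrary and need not be known in advance.

Theorem 2, the main result, finds an $\epsilon$-optimal circuit in any architecture of treewidth $\mathrm{tw}$ in time $n^{(\mathrm{tw}+1)\mathrm{poly}(K/\epsilon)}$. At fixed $\epsilon$ this gives the following bounds.

| Architecture | Depth | Time |
|---|---|---|
| bounded treewidth (chains, rings, trees, ladders) | $O(1)$ | $\mathrm{poly}(n)$ |
| chains, rings, strips of polylogarithmic width | $\mathrm{polylog}\,n$ | $2^{\mathrm{polylog}\,n}$ |
| two-dimensional grid | $O(1)$ | $2^{O(\sqrt n\log n)}$ |

Theorem 3 shows that some dependence on the geometry is necessary. The two-dimensional problem is NP-hard at constant depth.

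Compared with the main theorem of Wu et al., Theorem 2 drops every assumption on the noise and on the preparation of the state. It also controls the LS complexity itself, at every fidelity threshold, and supplies a circuit as a witness. It does not achieve time $\mathrm{poly}(n,1/\epsilon)$ for every architecture. By Theorem 3, no algorithm for the LS complexity does, unless $\mathsf{NP}\subseteq\mathsf{BQP}$.

## 2 Theoretical Background

Throughout, $n\ge2$. For a circuit $U$ and an operator $\sigma\succeq0$, write
$$\psi_U=U|0^n\rangle,\qquad \langle O\rangle_U=\langle\psi_U|O|\psi_U\rangle,\qquad f_\sigma(U)=\langle\psi_U|\sigma|\psi_U\rangle .$$
The support of an operator is the set of qubits on which it acts nontrivially. The projector $\Pi_S$ sets all qubits of $S$ to $0$.

**Definition 1 (Architecture).** An architecture $\mathcal A$ of depth $R$ is a sequence of $R$ matchings on $[n]$. For $r\le R$, the set $\mathcal U_{\mathcal A}(r)$ contains the circuits that put an arbitrary two-qubit unitary on each edge of the first $r$ matchings. The union of the matchings is the *coupling graph*, and $\mathrm{tw}$ is its treewidth.

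**Definition 2 (Light cones).** Put $j\in N(i)$ if a time-ordered path leads from input $i$ to output $j$, or from input $j$ to output $i$. This relation is reflexive and symmetric. Let $N(S)=\bigcup_{i\in S}N(i)$, and let $N^k$ be the $k$-fold iterate. For $K\ge2$, the architecture and its circuits are *$K$-shallow* if $R\le K$ and $|N(i)|\le K$ for all $i$. We write $N_U$ when the architecture varies with $U$.

One can always take $K=2^{R+1}$. On a $d$-dimensional lattice with gates of bounded range, $K=O(R)^d$ suffices. Cancelling the gates outside a light cone gives the following.

**Fact 1.** Let $O$ be supported in $S$. Then $UOU^\dagger$ and $U^\dagger OU$ are supported in $N_U(S)$ and depend only on the gates inside that set. If the support of $O'$ avoids $N_U^2(S)$, then $\langle OO'\rangle_U=\langle O\rangle_U\langle O'\rangle_U$.

The *parent Hamiltonian* of $U$ is
$$H_U=\sum_iP_i^U,\qquad P_i^U=U|1\rangle\langle1|_iU^\dagger .$$
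Its terms commute, its eigenvalues are nonnegative integers, and $\psi_U$ spans its kernel.

## 3 Problem Statement

**Definition 3 (LS complexity).** For any state $\rho$, let
$$F_{\mathcal A,r}(\rho)=\max_{U\in\mathcal U_{\mathcal A}(r)}f_\rho(U),\qquad R_\tau(\rho)=\min\{r:F_{\mathcal A,r}(\rho)\ge1-\tau\},$$
with $\min\emptyset=\infty$.

Wu et al. use the condition $\max_U|f_\rho(U)-2^{-n}|\ge1-2^{-n}-\tau$, which is equivalent when $\tau<1-2^{1-n}$. Their complexity is $R_\tau(\rho)$ times the number of gates per layer.

Their learning task replaces $F_{\mathcal A,r}$ by a loss that sees $\rho$ only through its overlaps with polynomially many random circuit states. If the gates are Haar random and touch every qubit, each overlap has mean $2^{-n}$, whatever $\rho$ is. With high probability, two fixed inputs then have exponentially close losses. We therefore work with $F_{\mathcal A,r}$ directly.

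## 4 Quantum Learning Task and Algorithm

Fix $\epsilon,\delta\in(0,1/2)$. Call a quantity *affordable* if it is at most $n^{\mathrm{poly}(K/\epsilon)}$, for a universal polynomial. Costs may carry an extra factor $\log(1/\delta)$. All our algorithms measure one copy of $\rho$ at a time.

The first result says that affordably many numbers determine the entire function $f_\rho$, and that they can be found and used in affordable time.

**Theorem 1 (Uniform fidelity prediction).** Given $K$ and copies of an arbitrary $n$-qubit state $\rho$, one can compute in affordable time a classical description of a function $\hat f$ such that, with probability at least $1-\delta$,
$$|\hat f(U)-f_\rho(U)|\le\epsilon\quad\text{for all $K$-shallow circuits $U$ of all architectures.}$$
A deterministic classical algorithm evaluates $\hat f(U)$ in affordable time.

The proof is in Appendix D. It shares its first step with the learning algorithm.

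### 4.1 Metric Construction

Set $\beta=\epsilon/20$. Fix a net of $(nK/\beta)^{O(1)}$ two-qubit gates with rational entries that approximates every gate within $\beta/(nK)$. Rounding a circuit to the net changes $f_\rho$ by at most $\beta$. Let $\mathcal C$ be the set of all $K$-shallow circuits over the net, and let $\mathcal P=\{P_i^U:U\in\mathcal C,\ i\in[n]\}$.

Take $P\in\mathcal P$ and $V\in\mathcal C$ with $P\psi_V\ne0$, and put $S=N_V(\operatorname{supp}P)$. Define the *witness*
$$W(P,V)=\frac{O+O^\dagger}2,\qquad O=\frac{V\Pi_SV^\dagger P}{\|P\psi_V\|}.$$
Since $V^\dagger PV$ is supported in $S$, we have $V^\dagger OV=|0\rangle\langle v|_S$ for a unit vector $v$. So the witness has norm at most $1$. Its support lies in $N_V^2(\operatorname{supp}P)$, which has at most $K^3$ qubits. Moreover,
$$\langle W(P,V)\rangle_V=\|P\psi_V\|,\qquad \langle\psi|W(P,V)|\psi\rangle=0\ \text{ whenever }P\psi=0. \tag{1}$$
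In particular, its support is nonempty. A witness measures an amplitude, so an error $x$ in local expectation values costs only $x^2$ in energy.

Let $\mathcal W$ be the set of witnesses. By Fact 1, circuits with at most $K^4$ gates generate all of $\mathcal P$ and $\mathcal W$. Both sets can therefore be listed in affordable time.

**Definition 4 (Distance to a table).** For a *table* $\mu\in\mathbb R^{\mathcal W}$ and $U\in\mathcal C$, let $d(U,\mu)$ be the minimum of $\sum_{u\in[n]}t_u$ over $t_u\ge0$ subject to
$$(\langle W\rangle_U-\mu(W))^2\le\sum_{u\in\operatorname{supp}W}t_u\qquad\text{for all }W\in\mathcal W. \tag{2}$$

This is a linear program of affordable size. The next two lemmas are proved in Appendices C and D. Here and below, conclusions hold on the event that all empirical estimates are accurate; see Appendix B.

**Lemma 1.** There is $E=O(K^8/\beta^{12})$, with $E\ge1$, for which the following holds. In affordable time one can find a list of tables such that every $U\in\mathcal C$ with $f_\rho(U)\ge4\beta^2$ has $d(U,\mu)\le E/2$ for some listed $\mu$.

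**Lemma 2.** Let $\mu$ be a table, let $D\le\mathrm{poly}(K/\epsilon)$ be a positive integer, and let $\Lambda=DK^4+4K^3E$. In affordable time one can find a measurement circuit whose accepting branch maps $\rho$ to a subnormalized state $\sigma$ such that every $U\in\mathcal C$ with $d(U,\mu)\le E$ satisfies
$$\big|\sqrt{f_\sigma(U)}-\sqrt{f_\rho(U)}\big|\le\beta,\qquad \operatorname{tr}(\sigma H_U^D)\le3\Lambda^D/\beta^2 .$$

The bounds $E$ and $\Lambda$ do not depend on $n$.

### 4.2 Learning Task Statement

**Task 1 (Agnostic complexity prediction).** Given a depth-$R$ architecture $\mathcal A$ and copies of an arbitrary state $\rho$, output a number $\hat F$ and a circuit $\hat U\in\mathcal U_{\mathcal A}(R)$ with
$$|\hat F-F_{\mathcal A,R}(\rho)|\le\epsilon,\qquad f_\rho(\hat U)\ge F_{\mathcal A,R}(\rho)-\epsilon .$$

Solve this task for every depth $r\le R$, and let $\hat R$ be the least depth with $\hat F\ge1-\tau-\epsilon$. Then, simultaneously for all $\tau$,
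$$R_{\tau+2\epsilon}(\rho)\le\hat R\le R_\tau(\rho).$$
The prediction thus loses nothing in depth. Its only slack is in the fidelity threshold.

### 4.3 Quantum Learning Algorithm

Fix a $K$-shallow architecture, and consider its circuits over the net. Let $\mathcal W_i$ be the set of witnesses supported in $N^3(i)$. Given local tables $\mu_i\in\mathbb R^{\mathcal W_i}$, put
$$e_i(U)=\max_{W\in\mathcal W_i}|\langle W\rangle_U-\mu_i(W)| .$$
This depends only on the gates inside $N^4(i)$, of which there are at most $K^5$.

Let $E_1=K^3E+1$ and $\gamma=\beta/(K^cE_1)$, for a sufficiently large absolute constant $c$. The *patch* defined by $(\mu_i)$ is the set of circuits with
$$e_i(U)\le\gamma\ \text{ for all }i,\qquad \sum_i\lceil n\,e_i(U)^2\rceil\le nE_1. \tag{3}$$
Inside a patch, a few additive statistics determine the fidelity.

**Lemma 3.** Given a patch and one of its members, one can compute in affordable time a *signature* $s(U)=\sum_is_i(U)$ with the following properties. Each $s_i(U)$ is a vector of $\mathrm{poly}(K/\epsilon)$ integers of affordable magnitude, and depends only on the gates inside $N^6(i)$. Any two members $U,U'$ with $s(U)=s(U')$ satisfy
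$$|f_\rho(U)-f_\rho(U')|\le14\beta .$$

The proof is in Appendix E.

**Algorithm 1.**

1. Compute the list of Lemma 1.
2. For each listed $\mu$, start from the restrictions $\mu_i=\mu|_{\mathcal W_i}$. In all possible ways, choose at most $E_1/\gamma^2$ sites $i$ and replace each chosen $\mu_i$ by the expectation values of some assignment of net gates inside $N^4(i)$. Each choice defines a patch.
3. For each patch, find a member if one exists, and compute the signature of Lemma 3.
4. For each signature value attained in the patch, find one member attaining it. These members, together with one arbitrary circuit, are the candidates.
5. Estimate $f_\rho$ within $\beta$ for every candidate. Return the best candidate and its estimate.

The searches in Steps 3 and 4 are classical and are described in Section 5.2.

## 5 Theoretical Performance Guarantee

**Theorem 2 (Main theorem).** For every $K$-shallow architecture and every $n$-qubit state $\rho$, Algorithm 1 solves Task 1 with probability at least $1-\delta$. It uses
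$$n^{\mathrm{poly}(K/\epsilon)}\log(1/\delta)\ \text{ copies}\qquad\text{and}\qquad n^{(\mathrm{tw}+1)\,\mathrm{poly}(K/\epsilon)}\log(1/\delta)\ \text{ time}.$$
Only the classical computation depends on the treewidth.

*Proof.* Write $F=F_{\mathcal A,R}(\rho)$, and let $U$ be the best circuit of the architecture over the net. Then $f_\rho(U)\ge F-\beta$. We show that some candidate has fidelity at least $F-15\beta$. If $f_\rho(U)<4\beta^2$, every candidate does.

Otherwise $d(U,\mu)\le E$ for a listed $\mu$. By (2), the unmodified local tables satisfy
$$\sum_ie_i(U)^2\le\sum_i\sum_{u\in N^3(i)}t_u\le K^3E .$$
So at most $E_1/\gamma^2$ sites have $e_i(U)>\gamma$. One choice in Step 2 replaces exactly those tables by their true values, and $U$ belongs to the resulting patch. Step 4 finds a member with the same signature as $U$. By Lemma 3, its fidelity is at least $F-15\beta$.

Step 5 therefore gives $f_\rho(\hat U)\ge F-17\beta$ and $|\hat F-F|\le16\beta$. The next two subsections bound the costs. ∎

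### 5.1 Sample Complexity

The list has affordable length. Step 2 specifies $\mathrm{poly}(K/\epsilon)$ sites and gates, so the number of patches is affordable. A signature has $\mathrm{poly}(K/\epsilon)$ coordinates of affordable magnitude, so the number of candidates is affordable too. Each patch and each candidate needs affordably many copies and quantum gates. This proves the copy bound.

### 5.2 Running Time Analysis

Steps 3 and 4 are constraint problems whose variables are the gates. Each condition $e_i\le\gamma$, and each summand
$$\big(\lceil n\,e_i(U)^2\rceil,\ s_i(U)\big), \tag{4}$$
involves only gates inside $N^6(i)$. In Step 3 the component $s_i$ is omitted.

A tree decomposition of the coupling graph of width at most $2\,\mathrm{tw}+1$ can be found in time $2^{O(\mathrm{tw})}n$ (Korhonen, 2021). Put a gate $g$ into every bag that meets $N^6(\text{qubits of }g)$. That set is connected in the coupling graph, so these bags form a subtree. We obtain a tree decomposition on the gates with $O((\mathrm{tw}+1)K^7)$ gates per bag. Assign each site $i$ to one bag that contained it. This bag holds all gates relevant to $i$.

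Now apply dynamic programming from the leaves. For each bag and each assignment to its gates, store the attainable sums of (4) over the sites assigned to its subtree, subject to their local conditions. Keep one realization of each sum. There are affordably many possible sums, and children are merged by adding stored sums for compatible assignments. At the root, keep the entries that satisfy (3). The time is $n^{(\mathrm{tw}+1)\mathrm{poly}(K/\epsilon)}$, which completes the proof of Theorem 2.

The classical search cannot be made efficient for all geometries.

**Theorem 3 (Hardness).** Consider depth-$8$ architectures on a $\sqrt n\times\sqrt n$ grid with gates of bounded range, and explicitly given states $\phi$ that are products of Bell pairs and $|0\rangle$'s, with $F_{\mathcal A,8}(\phi)=1$. It is NP-hard to distinguish
$$F_{\mathcal A,7}(\phi)=1\qquad\text{from}\qquad F_{\mathcal A,7}(\phi)\le1/100 .$$
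The reduction maps a 3-SAT instance with $m$ clauses to $n=O(m^2)$ qubits.

The proof is in Appendix F. These states have constant depth and no noise, so they meet the weak-noise assumption of Wu et al.

The quantum exponential time hypothesis says that 3-SAT has no $2^{o(m)}$-time quantum algorithm. Under it, Theorem 3 rules out time $2^{o(\sqrt n)}$. These architectures have treewidth $O(\sqrt n)$, so Theorem 2 solves them in time $2^{O(\sqrt n\log n)}$.

**Corollary 1.** Fix $R\ge7$ and $0<\epsilon<0.49$. Task 1 has a polynomial-time quantum algorithm for all depth-$R$ architectures if and only if $\mathsf{NP}\subseteq\mathsf{BQP}$.

*Proof.* Necessity follows from Theorem 3, padding the first seven layers with empty ones. For sufficiency, construct $\hat f$ with accuracy $\epsilon/3$. It is a classical polynomial-time function that depends only on the gates rounded to the net. Polynomially many NP queries find a maximizer, and this solves Task 1. ∎

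The dependence on $1/\epsilon$ cannot be polynomial either, unless $\mathsf{NP}\subseteq\mathsf{BQP}$. Bakshi et al. (2024) show that estimating the best product-state fidelity to inverse-polynomial accuracy is NP-hard. Pairing each qubit with an extra qubit in state $|0\rangle$ makes their problem an instance of Task 1 at depth one.

## 6 Conclusion

The LS complexity can be learned with no noise model and no loss in depth. At constant depth and accuracy, the quantum part of the work takes polynomial time for every architecture. What remains is a classical search, which is efficient at bounded treewidth and NP-hard in two dimensions.

Our exponents are large, and we have not optimized them. We leave open whether logarithmic depth on a chain admits polynomial time, and whether Theorem 1 holds with cost $\mathrm{poly}(n,1/\epsilon)$ at constant depth.

## Appendix A. Comparison with Related Works

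**Shallow states.** Yu & Wei (2023) test circuit complexity from local marginals. Their test tolerates distance $O(\epsilon^2/n)$ and requires a search for a consistent circuit. Landau & Liu (2024) test noiseless states on $d$-dimensional lattices efficiently, with a gap between depth $R$ and depth $(2d+1)R$ with ancillas. They avoid a constraint problem that they describe as seemingly hard. Theorem 3 proves such hardness for prescribed layouts.

**Agnostic learning.** The closest result to Theorem 2 is the proper learner of Cedillo Vayson de Pradenne & Cotler (2026), which also ends with a dynamic program. For bond dimension $\chi$, its time bound is $(n\chi/\epsilon)^{O(\chi^2/\epsilon^2)}$. At logarithmic depth $\chi$ is a power of $n$, so this bound is exponential in a power of $n$. Its output also need not have the prescribed depth. Caro et al. (2026) give improper learners for more general tensor networks. For the special case of product states, the algorithm of Bao et al. (2026) is faster than ours.

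**Fidelity prediction.** Clifford shadows (Huang et al., 2020) give the accuracy of Theorem 1 with fewer copies, but no efficient evaluation is known for general shallow circuits. Theorem 1 of Wu et al. concerns the error averaged over circuits, whereas maximization needs a uniform bound. Bravyi et al. (2024) and Coudron et al. (2026) compute overlaps when both states come from known shallow circuits.

**Borrowed ideas.** Lemma 1 adapts the branching filters of list-decodable mean estimation (Charikar et al., 2017; Diakonikolas et al., 2018). Arulandu et al. (2025) connected robust statistics with agnostic tomography and suggested using list learning. Postselection that preserves the target is the basis of Chen et al. (2024).

Expanding around a reference state, truncating the Hamming weight, and passing to a small subspace follow Bakshi et al. (2024). The separate treatment of strongly deviating sites also appears in Coudron et al. (2026). Chebyshev approximation of ground-state projectors is standard (Arad et al., 2013). Appendix E is a quantitative analogue, for overlapping clusters, of the boson approximation of Holstein & Primakoff (1940).

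## Appendix B. Filters

Let $\sigma\succeq0$ have trace at most $1$, and let $0\preceq T\preceq BI$. *Filtering by $T$* replaces $\sigma$ by
$$\sigma'=(I-T/B)\,\sigma\,(I-T/B).$$
Call this step *gentle for $U$* if $\langle T\rangle_U\le\beta^2\operatorname{tr}(\sigma T)$.

**Lemma 4.** A filtering step lowers the trace by at least $\operatorname{tr}(\sigma T)/B$. If $\sigma$ arises from $\rho$ by any number of steps that are gentle for $U$, then $|\sqrt{f_\sigma(U)}-\sqrt{f_\rho(U)}|\le\beta$.

*Proof.* The first claim follows from $2T/B-T^2/B^2\succeq T/B$. In a gentle step, $\sqrt{f_\sigma(U)}=\|\sigma^{1/2}\psi_U\|$ changes by at most
$$\frac{\|\sigma^{1/2}T\psi_U\|}B\le\frac{\sqrt{\operatorname{tr}(\sigma T)\langle T\rangle_U}}B\le\frac{\beta\operatorname{tr}(\sigma T)}B\le\beta(\operatorname{tr}\sigma-\operatorname{tr}\sigma').$$
These bounds telescope. ∎

For Hermitian $A$, apply $\sigma^{1/2}$ to the identity $\langle A\rangle_U\psi_U=A\psi_U-(A-\langle A\rangle_U)\psi_U$. This gives
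$$|\langle A\rangle_U|\sqrt{f_\sigma(U)}\le\sqrt{\operatorname{tr}(\sigma A^2)}+\sqrt{\operatorname{Var}_U(A)}. \tag{5}$$

**Implementation.** We use operators $T=\sum_jM_j^\dagger M_j$, where $M=\sum_j|j\rangle\otimes M_j$ has an explicit Pauli expansion of affordable length and total weight. A linear combination of unitaries (Childs & Wiebe, 2012) gives a circuit whose flagged branch applies $M/\sqrt B$, for an affordable $B$.

Run this circuit, accept only the unflagged branch, undo the circuit, and accept only if all ancillas are zero. The accepting Kraus operator is $I-M^\dagger M/B=I-T/B$. So affordably many filters can be applied in sequence to one copy of $\rho$.

**Precision.** Counting rejected runs as zero, we estimate Pauli expectations of $\sigma$ with fresh copies. Every expression we use has affordable total coefficient weight, so it can be estimated to any inverse-affordable accuracy at affordable cost. Gate synthesis, arithmetic and convex programming are carried out to such accuracy as well. There are affordably many estimates. By Hoeffding's inequality and a union bound, all are accurate with probability at least $1-\delta$. The algorithm aborts if it exceeds its time bound.

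## Appendix C. Proof of Lemma 1

### C.1 A variance bound for all architectures

Write $W\ni u$ for $u\in\operatorname{supp}W$. Let $\mathcal X$ be the set of real matrices $X\succeq0$, indexed by $\mathcal W$, for which there are numbers $b_u\ge0$ with
$$\sum_ub_u\le K^3,\qquad \sum_{W\ni u,\ W'\ni v}|X_{WW'}|\le\frac{b_u+b_v}2\quad\text{for all }u,v\in[n].$$
Linear optimization over $\mathcal X$ is a semidefinite program of affordable size, and $\sum|X_{WW'}|\le nK^3$. We need two properties.

(P1) If a real unit vector $a$ is supported on witnesses with pairwise disjoint supports, then $aa^{\mathsf T}\in\mathcal X$. Indeed, take $b_u=a_W^2$ for $u\in\operatorname{supp}W$.

(P2) For $U\in\mathcal C$, let $\operatorname{Cov}_U$ be the real part of the covariance matrix of the witnesses in $\psi_U$. Its entries have modulus at most $1$. By Fact 1, an entry vanishes unless $W\ni u$ and $W'\ni v$ for some $v\in N_U^2(u)$. Hence, for every $X\in\mathcal X$,
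$$\langle X,\operatorname{Cov}_U\rangle\le\sum_u\sum_{v\in N_U^2(u)}\frac{b_u+b_v}2\le K^5=:\kappa .$$

### C.2 The search tree

For a large absolute constant $C$, put
$$L=C\sqrt\kappa/\beta^2,\quad \lambda_0=CL^2/\beta^2,\quad v_0=C\lambda_0/\beta^4,\quad E=CK^3v_0/\beta^2 .$$
Each node of the tree holds a filtered state $\sigma$. The root holds $\rho$. Discard a node if $z=\operatorname{tr}\sigma<\beta^2/2$. Otherwise compute
$$\mu(W)=\operatorname{tr}(\sigma W)/z,\qquad \Gamma_{WW'}=\operatorname{Re}\operatorname{tr}\big[\sigma(W-\mu(W))(W'-\mu(W'))\big],$$
and find $X\in\mathcal X$ maximizing $v_*=\langle X,\Gamma\rangle$.

Factor $X=\sum_ja_ja_j^{\mathsf T}$ and set $A_j=\sum_Wa_{jW}(W-\mu(W))$. After an orthogonal change of the factors, the matrix $\operatorname{Re}\operatorname{tr}(\sigma A_jA_l)$ is diagonal, with largest entry $\lambda=\operatorname{tr}(\sigma A_1^2)$. By (P2), $\sum_j\operatorname{Var}_U(A_j)\le\kappa$ for all $U\in\mathcal C$. There are three cases.

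1. If $v_*\le v_0$, the node is a leaf. Add $\mu$ to the list.
2. If $v_*>v_0$ and $\lambda\le\lambda_0$, create one *ordinary* child by filtering with $T=\sum_jA_j^2$.
3. Otherwise put $A=A_1$. Let $x$ range over the integers in an interval of affordable length containing $[-\|A\|-1,\|A\|+1]$. Choose an affordable $B\ge L^2$ that is valid for all the filters $(A-x)^2$, and define
$$T_x=I-\big(I-(A-x)^2/B\big)^{\lceil B/L^2\rceil}.$$
Let $x_0$ minimize $\operatorname{tr}(\sigma T_x)$. Create an ordinary child by filtering with $(A-x_0)^2$. For each $x$ with $|x-x_0|\ge2L$, create an *exceptional* child by filtering with $T_x$, with normalization $1$. This is implemented by repeating the filter $(A-x)^2$.

Functional calculus gives
$$I-e^{-(A-x)^2/L^2}\preceq T_x\preceq2(A-x)^2/L^2 .$$
For an exceptional child, each eigenvalue of $A$ is at distance at least $L$ from $x$ or from $x_0$. Thus $T_x+T_{x_0}\succeq(1-1/e)I$, and
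$$\operatorname{tr}(\sigma T_x)\ge z/4. \tag{6}$$

We write the analysis with exact expectations. In practice, we estimate accurately enough that $v_*$, $\lambda$ and $\operatorname{tr}(\sigma(A-x)^2)$ are affected by at most $1$, and $z$ and $\operatorname{tr}(\sigma T_x)$ by at most $\beta^2/100$. Inequality (6) and the inequalities below have room for these errors when $C$ is large.

By Lemma 4, an ordinary step removes an inverse-affordable amount of trace. An exceptional step multiplies the trace by at most $3/4$. So every path has affordable length and contains $O(\log(1/\beta))$ exceptional steps. A node is determined by its depth and by the positions and labels of those steps. Hence the tree has affordable size.

### C.3 Correctness

Fix $U\in\mathcal C$ with $f_\rho(U)\ge4\beta^2$. Call a node *good* if all steps leading to it are gentle for $U$. The root is good. At a good node, Lemma 4 gives $z\ge f_\sigma(U)\ge\beta^2$, so the node is not discarded. We show that in Cases 2 and 3 it has a good child.

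In Case 2, let $m=(\langle A_j\rangle_U)_j$. If $m\ne0$, apply (5) to $\sum_jm_jA_j/\|m\|$. This gives $\|m\|\le(\sqrt{\lambda_0}+\sqrt\kappa)/\beta$. Therefore
$$\langle T\rangle_U\le\kappa+\|m\|^2\le5\lambda_0/\beta^2\le\beta^2v_0\le\beta^2\operatorname{tr}(\sigma T),$$
and the child is good.

In Case 3, let $x$ be an integer nearest to $\langle A\rangle_U$. Suppose first that $|x-x_0|<2L$. Since $\operatorname{tr}(\sigma A)=0$, we have $\operatorname{tr}(\sigma(A-x_0)^2)\ge\lambda_0$. Also
$$\langle(A-x_0)^2\rangle_U\le\kappa+(2L+1)^2\le\beta^2\lambda_0,$$
so the ordinary child is good. If instead $|x-x_0|\ge2L$, then (6) gives
$$\langle T_x\rangle_U\le2(\kappa+1)/L^2\le\beta^4/4\le\beta^2\operatorname{tr}(\sigma T_x),$$
so the exceptional child labelled $x$ is good.

It follows that some leaf is good. At this leaf put $g(W)=\langle W\rangle_U-\mu(W)$. For any $a$ as in (P1), inequality (5) and (P2) give $|\sum_Wa_Wg(W)|\le2\sqrt{v_0}/\beta$. So $\sum g(W)^2\le4v_0/\beta^2$ for every family of witnesses with disjoint supports.

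Choose such a family greedily, in decreasing order of $|g|$. Set $t_u=g(W)^2$ on the support of each chosen $W$, and $t_u=0$ elsewhere. Every witness meets a chosen witness whose $|g|$ is at least as large, so (2) holds. Finally,
$$\sum_ut_u\le4K^3v_0/\beta^2\le E/2 .\qquad∎$$

## Appendix D. Proofs of Lemma 2 and Theorem 1

Call $U\in\mathcal C$ *close* if $d(U,\mu)\le E$. We cannot search over close circuits. We search instead over a polytope of operators. It contains $H_U^D$ for every close $U$, and all of its members have small expectation in every close state.

### D.1 Proof of Lemma 2

Let $\mathcal K$ be the set of weights $(w_P)_{P\in\mathcal P}\ge0$ for which there are $y_{P,v}\ge0$ and $t_v\ge0$ satisfying, for all qubits $u,v$ and all witnesses $W(P,V)$,
$$\sum_{P\ni u}w_P\le K,\qquad \sum_{P\ni u}y_{P,v}\le Kt_v,\qquad \sum_vt_v\le E,$$
$$w_P\,\mu(W(P,V))^2\le\sum_{v\in\operatorname{supp}W(P,V)}y_{P,v}.$$

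If $U$ is close, the indicator of $\{P_i^U:i\in[n]\}$ lies in $\mathcal K$. To see this, take $t$ from (2) and $y_{P,v}=w_Pt_v$. The last constraint holds because $\langle W(P_i^U,V)\rangle_U=0$, by (1).

Conversely, let $w\in\mathcal K$, and let $V$ be close, with weights $t'$ in (2). If $P\psi_V\neq0$, then (1) gives
$$\langle P\rangle_V=\langle W(P,V)\rangle_V^2\le2\mu(W(P,V))^2+2\sum_{v\in\operatorname{supp}W(P,V)}t'_v .$$
The support lies in $N_V^2(\operatorname{supp}P)$. Hence
$$\sum_Pw_P\langle P\rangle_V\le2\sum_u\sum_{v\in N_V^2(u)}\sum_{P\ni u}(y_{P,v}+w_Pt'_v)\le4K^3E. \tag{7}$$

Next consider arrays $w(\pi)\ge0$ indexed by sequences $\pi$ of at most $D$ elements of $\mathcal P$. Require that

- $w(\emptyset)=1$;
- $w(\pi)=0$ unless the entries of $\pi$ commute pairwise;
- $(w(\pi,P))_P\in w(\pi)\mathcal K$ whenever $|\pi|<D$.

After homogenizing the constraints of $\mathcal K$, this is a linear system of affordable size. Let $P_\pi$ be the product of the entries of $\pi$, and put
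$$T_w=\sum_{|\pi|=D}w(\pi)P_\pi .$$
This is a nonnegative combination of projectors, of total weight at most $(nK)^D$. For a close $U$, the indicator of the sequences drawn from $\{P_i^U\}$ is feasible and gives $T_w=H_U^D$.

Fix a feasible array, a close $V$, and a sequence $\pi$ with $|\pi|<D$ and $w(\pi)>0$. The set $Z=N_V^2(\operatorname{supp}P_\pi)$ has at most $DK^3$ qubits. If the support of $P$ avoids $Z$, then $\langle P_\pi P\rangle_V=\langle P_\pi\rangle_V\langle P\rangle_V$. The remaining $P$ have total weight at most $DK^4w(\pi)$. Those with positive weight commute with $P_\pi$, so $P_\pi P\preceq P_\pi$. With (7), this gives
$$\sum_Pw(\pi,P)\langle P_\pi P\rangle_V\le\Lambda\,w(\pi)\langle P_\pi\rangle_V .$$
By induction on the length, $\langle T_w\rangle_V\le\Lambda^D$.

Now start from $\sigma=\rho$, and maximize $\operatorname{tr}(\sigma T_w)$ over feasible arrays, using estimates accurate to within $1$. If the estimated maximum exceeds $2\Lambda^D/\beta^2$, filter by the maximizer and repeat. Every step is gentle for every close circuit. By Lemma 4, the loop ends after affordably many steps, and the first conclusion holds. The stopping rule gives the second. ∎

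### D.2 Proof of Theorem 1

Take $D=\lceil20K^4E/\beta^2\rceil$ and $M=16\Lambda$. With $C_D$ the Chebyshev polynomial of degree $D$, let
$$q(x)=C_D\Big(\frac{M+1-2x}{M-1}\Big)\Big/C_D\Big(\frac{M+1}{M-1}\Big).$$
Then $q(0)=1$, and the denominator is at least $\max\{1,\frac12e^{2D/\sqrt M}\}$. Also $|C_D(y)|\le1$ for $|y|\le1$, and $|C_D(y)|\le(2|y|)^D$ otherwise. Thus
$$|q(x)|\le2e^{-2D/\sqrt M}+(8x/M)^D\qquad(x\ge1).$$
Since $\Lambda\le5DK^4E$, we have $2D/\sqrt M\ge1/\beta$. For the state $\sigma$ of Lemma 2 and every close $U$, it follows that
$$|\operatorname{tr}(\sigma q(H_U))-f_\sigma(U)|\le2e^{-1/\beta}+3\cdot2^{-D}/\beta^2\le2\beta .$$

The operator $q(H_U)$ is a combination of Pauli strings on at most $DK$ qubits, with affordable total weight. For each table $\mu$ from Lemma 1, store $\mu$ and estimates of all such Pauli expectations of its $\sigma$. Choose the accuracy so that $\operatorname{tr}(\sigma q(H_U))$ is determined within $\beta$ for every $U$.

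To evaluate $\hat f(U)$, round $U$ to the net and compute each $d(U,\mu)$ within $E/4$. If some computed value is at most $3E/4$, return the estimate of $\operatorname{tr}(\sigma q(H_U))$ for the first such table. In this case $U$ is close. Rounding, filtering, polynomial approximation and estimation contribute at most $\beta+2\beta+2\beta+\beta\le\epsilon$.

Otherwise return $0$. By Lemma 1, the error is then at most $4\beta^2+\beta\le\epsilon$. ∎

## Appendix E. Proof of Lemma 3

### E.1 Coordinates on a patch

Let $V$ be the given member, and change basis by $V^\dagger$. Write $|0\rangle$ for the all-zero vector on any set of qubits, and put
$$\theta_U=V^\dagger\psi_U,\qquad Q_i^U=V^\dagger P_i^UV,\qquad \hat n_i=|1\rangle\langle1|_i,\qquad S_i=N^4(i).$$
The projector $Q_i^U$ is supported in $N^2(i)$. The witnesses $W(P_i^V,U)$ and $W(P_i^U,V)$, when defined, belong to $\mathcal W_i$. So (1) and Fact 1 give
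$$\|\hat n_i\theta_U\|,\ \|Q_i^U|0\rangle\|\le e_i(U)+e_i(V),\qquad \|\hat n_i\hat n_l\theta_U\|=\|\hat n_i\theta_U\|\,\|\hat n_l\theta_U\|\quad(l\notin S_i). \tag{8}$$

Let $\mathcal H_i$ be the span of the basis strings on $S_i$ whose first $1$ is at position $i$. Padded with zeros, these are mutually orthogonal subspaces of the $n$-qubit space. Let $\mathcal H=\bigoplus_i\mathcal H_i$. For $\xi=\sum_i\xi_i\in\mathcal H$, define
$$a(\xi)=\sum_i|0\rangle\langle\xi_i|_{S_i},\qquad G(\xi)=a(\xi)^\dagger-a(\xi),$$
where each term acts as the identity outside $S_i$. Then, for all $\xi,\eta\in\mathcal H$,
$$a(\eta)|0\rangle=0,\qquad G(\xi)|0\rangle=\xi,\qquad a(\eta)\xi=\langle\eta,\xi\rangle|0\rangle. \tag{9}$$
For the last identity, suppose that term $i$ of $a(\eta)$ does not kill a basis string of $\mathcal H_j$. That string has a $1$ at $i$, so $i\in S_j$, and hence $j\in S_i$. Its first $1$ within $S_i$ is then at $j$, which forces $i=j$.

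The *coordinates* of $U$ are the vector $\xi(U)\in\mathcal H$ defined by
$$\langle\eta,\xi(U)\rangle=\langle\theta_U|a(\eta)|\theta_U\rangle\qquad\text{for all }\eta\in\mathcal H .$$
The component $\xi_i(U)$ depends only on the gates of $U$ inside $N^6(i)$, and $\|\xi_i(U)\|\le\|\hat n_i\theta_U\|$. For members of the patch, (3) and (8) give $\|\xi(U)\|^2\le4E_1$.

### E.2 Comparing two circuits

**Lemma 5.** Let $U,U'$ be members, with $\xi=\xi(U)$, $\xi'=\xi(U')$ and $\eta=\xi-\xi'$. Let $\sigma\succeq0$ have trace at most $1$. If
$$\|\xi'\|^2\le\|\xi\|^2+\beta\qquad\text{and}\qquad \operatorname{tr}\big(\sigma a(\eta)^\dagger a(\eta)\big)\le\beta^2,$$
then $\|\sigma^{1/2}\theta_U\|\le\|\sigma^{1/2}\theta_{U'}\|+5\beta$.

*Proof.* The symbol $\lesssim$ hides a factor $K^{O(1)}$ that does not depend on the constant $c$ in $\gamma$. Put
$$\Delta_i=\max_{l\in N^{16}(i)}\big(e_l(U)+e_l(U')+e_l(V)\big).$$
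Then $\Delta_i\le3\gamma$ and $\sum_i\Delta_i^2\lesssim E_1$. For $t\in[0,1]$, define
$$\xi^t=\xi'+t\eta,\qquad Y_t=e^{tG(\eta)}e^{G(\xi')},\qquad \varphi_t=Y_t|0\rangle .$$

*Step 1: local expansion.* For anti-Hermitian $G$, Taylor's formula gives
$$\|e^{-G}Oe^G-O\|\le\|[O,G]\|,\qquad \|e^{-G}Oe^G-O-[O,G]\|\le\tfrac12\|[[O,G],G]\| .$$
Let $O$ be supported in $S_i$. A double commutator of $O$ with $G(\eta)$ or $G(\xi')$ involves only terms indexed by $N^{16}(i)$. Each such term has norm $O(\Delta_i)$. Applying the two bounds, we obtain
$$\big\|Y_t^\dagger OY_t-O-[O,G(\xi^t)]\big\|\lesssim\Delta_i^2\|O\|. \tag{10}$$

*Step 2: $\varphi_t$ is nearly an eigenvector of $a(\eta)$.* Apply (10) to each term of $a(\eta)$, sum over $i$, and act on $|0\rangle$. By (9),
$$\|a(\eta)\varphi_t-\langle\eta,\xi^t\rangle\varphi_t\|\lesssim\sum_i\Delta_i^3\lesssim\gamma E_1. \tag{11}$$
For $c$ large enough, the left side is at most $\beta$.

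*Step 3: the endpoints.* We show that $\varphi_1$ is within $\beta$ of $\theta=\theta_U$, up to a phase. Fix $j$, and let
$$Q=Q_j^U,\qquad J=N^6(j),\qquad \Omega=N^{10}(j),\qquad \xi_J=\sum_{i\in J}\xi_i .$$
For $i\in J$ we have $S_i\subseteq\Omega$. For $i\notin J$, the set $S_i$ avoids the support of $Q$. We claim that
$$\|Q(|0\rangle+\xi_J)\|\lesssim\Delta_j^2. \tag{12}$$

Let $\omega$ be the reduced state of $\theta$ on $\Omega$, and let $v=\omega|0\rangle$. Every operator $O$ on $\Omega$ satisfies $\|Ov\|\le\|O\theta\|$. In particular $Qv=0$. For $i\in\Omega$, let $v_i$ be the component of $v$ on strings whose first $1$ is at $i$ and which have no $1$ outside $S_i$. Write
$$v=v_\emptyset|0\rangle+\sum_{i\in\Omega}v_i+v_{\rm rest}.$$
Using (8), we bound the pieces as follows.

- $0\le1-v_\emptyset\le\sum_{i\in\Omega}\|\hat n_i\theta\|^2\lesssim\Delta_j^2$.
- Every string in $v_{\rm rest}$ has ones at some $i$ and some $l\notin S_i$. So $\|v_{\rm rest}\|\le\sum_{i\in\Omega}\sum_{l\in\Omega\setminus S_i}\|\hat n_i\hat n_l\theta\|\lesssim\Delta_j^2$.
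- For $i\in J$ and a unit vector $y\in\mathcal H_i$,
$$\langle y,\xi_i-v_i\rangle=\langle\theta|\big(|0\rangle\langle y|_{S_i}\otimes(I-\Pi_{\Omega\setminus S_i})\big)|\theta\rangle .$$
So $\|\xi_i-v_i\|\le\sum_{l\in\Omega\setminus S_i}\|\hat n_i\hat n_l\theta\|\lesssim\Delta_j^2$.
- For $i\in\Omega\setminus J$, the vector $v_i$ has zeros on the support of $Q$. So $\|Qv_i\|=\|Q|0\rangle\|\,\|v_i\|\le\Delta_j^2$.

Together with $Qv=0$, these bounds prove (12).

Since $[Q,G(\xi)]=[Q,G(\xi_J)]$, we have
$$(Q+[Q,G(\xi)])|0\rangle=Q(|0\rangle+\xi_J)-G(\xi_J)Q|0\rangle .$$
Both terms have norm $\lesssim\Delta_j^2$. By (10), $\|Q_j^U\varphi_1\|\lesssim\Delta_j^2$. The parent Hamiltonian has gap $1$, so
$$1-|\langle\theta,\varphi_1\rangle|^2\le\sum_j\|Q_j^U\varphi_1\|^2\lesssim\sum_j\Delta_j^4\lesssim\gamma^2E_1 .$$
For $c$ large enough, this gives the required distance. The same argument puts $\varphi_0$ within $\beta$ of $\theta_{U'}$, up to a phase.

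*Step 4: integration.* Let $u(t)=\sigma^{1/2}\varphi_t$. By hypothesis, $\|\sigma^{1/2}a(\eta)^\dagger\|\le\beta$. With (11), this gives
$$u'(t)=-\langle\eta,\xi^t\rangle u(t)+r(t),\qquad \|r(t)\|\le2\beta .$$
The function $h(t)=\|\xi^t\|^2/2$ is convex and satisfies $h'(t)=\operatorname{Re}\langle\eta,\xi^t\rangle$. By convexity and the hypothesis on norms, $h(t)\le h(1)+\beta/2$. Variation of constants yields
$$\|u(1)\|\le e^{h(0)-h(1)}\|u(0)\|+2\beta\int_0^1e^{h(t)-h(1)}dt\le e^{\beta/2}(\|u(0)\|+2\beta)\le\|u(0)\|+3\beta .$$
Replacing the two endpoints by $\theta_U$ and $\theta_{U'}$ costs another $2\beta$. ∎

### E.3 The signature

Let $M_1=4E_1/\beta^2$. Let $\Pi$ project onto Hamming weight at most $M_1$, and set $\sigma=\Pi V^\dagger\rho V\Pi$. This is the accepting branch of an efficient measurement. For each member $U$, the mean weight of $\theta_U$ is at most $4E_1$. Markov's inequality gives $\|(I-\Pi)\theta_U\|\le\beta$, and so
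$$\big|\,\|\sigma^{1/2}\theta_U\|-\sqrt{f_\rho(U)}\,\big|\le\beta. \tag{13}$$

Define a positive operator $\Sigma$ on $\mathcal H$ by $\langle\eta,\Sigma\eta\rangle=\operatorname{tr}(\sigma a(\eta)^\dagger a(\eta))$. Summing over basis strings gives
$$\operatorname{tr}\Sigma\le\operatorname{tr}\Big(\sigma\sum_i\hat n_i\Big)\le M_1 .$$
The space $\mathcal H$ has affordable dimension, and each entry of $\Sigma$ is an expectation on at most $2K^4$ qubits.

Put $\alpha=\beta^2/(64E_1)$, and obtain a Hermitian estimate of $\Sigma$ within $\alpha/2$ in operator norm. Let $g_1,\dots,g_k$ be orthonormal eigenvectors for its eigenvalues above $\alpha$. The trace bound gives $k\le2M_1/\alpha$. Consider the $2k+1$ real statistics
$$\operatorname{Re}\langle g_j,\xi(U)\rangle,\qquad \operatorname{Im}\langle g_j,\xi(U)\rangle,\qquad \|\xi(U)\|^2 .$$
Each is a sum over $i$ of terms of modulus at most $1$ that depend only on $\xi_i(U)$. Let $\zeta=\beta/\sqrt{8M_1(k+1)}$. Round every term to the nearest multiple of $\zeta/n$, and let $s_i(U)$ record the integer multiples.

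If two members have the same signature, each statistic differs by at most $\zeta\le\beta$. Their difference $\eta$ has $\|\eta\|^2\le16E_1$. Therefore
$$\langle\eta,\Sigma\eta\rangle\le2M_1\sum_j|\langle g_j,\eta\rangle|^2+\tfrac32\alpha\|\eta\|^2\le4M_1k\zeta^2+24\alpha E_1\le\beta^2 .$$
Lemma 5 applies in both directions. With (13), it gives $|\sqrt{f_\rho(U)}-\sqrt{f_\rho(U')}|\le7\beta$. Hence $|f_\rho(U)-f_\rho(U')|\le14\beta$. ∎

## Appendix F. Proof of Theorem 3

**A local formula.** Start from a 3-CNF with $m$ clauses and $m'\le3m$ variables, no variable repeated within a clause. Put variables $u_{ij}$ and $s_{ij}$ in cell $(i,j)$ of an $m'\times m$ grid. Impose
$$u_{ij}\leftrightarrow u_{i,j+1},\qquad s_{ij}\to(s_{i-1,j}\vee\ell_{ij}),\qquad s_{m',j}.$$
Here $s_{0,j}$ is false. The literal $\ell_{ij}$ is $u_{ij}$ or $\neg u_{ij}$, according to the sign of variable $i$ in clause $j$, and is omitted if that variable is absent. The new formula is satisfiable exactly when the original is.

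Following Tovey (1984), replace each repeated variable by one copy per occurrence, joined in a cycle of implications. Each clause now has at most three distinct literals, and each literal occurs at most twice. Each cell holds $O(1)$ variables and clauses, and each clause is within distance $O(1)$ of its variables.

**Demands and routes.** Call each variable and each clause a *demand*. A variable has two *routes*, labelled by its two literals; choosing a route declares that literal false. A clause has one route for each of its literals. A clause route *conflicts* with the variable route that has the same label. The formula is satisfiable exactly when each demand can choose a route with no conflicts.

**The architecture.** Each route $r$ has qubits $x_r$ and $y_r$. A clause route has a third qubit $z_r$. For a variable route, put $z_r=y_r$.

- Layer 1 has the gates $(x_r,y_r)$.
- Let a variable route $r$ conflict with clause routes $r_1,r_2$. Layers 2, 3, 4, 5 contain $(y_{r_1},y_r)$, $(y_r,z_{r_1})$, $(y_{r_2},y_r)$, $(y_r,z_{r_2})$, respectively. Gates for absent routes are omitted.
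- For a demand $D$, let $a_D$ and $b_D$ be the $x$ and $z$ qubits of its first route. Layer 6 joins them to the $x$ and $z$ qubits, respectively, of its second route. Layer 7 does the same for its third route. Again, absent routes contribute no gates.
- Layer 8 has the gates $(a_D,b_D)$.

The target $\phi$ has a Bell pair on each $(a_D,b_D)$, and $|0\rangle$ elsewhere. Layer 8 alone prepares it.

**Completeness.** Given a conflict-free choice, create a Bell pair on $(x_r,y_r)$ for each chosen route. For a chosen clause route, swap its $y$ qubit to its $z$ qubit through the conflicting variable route, which is unused. Then swap the two halves into $a_D$ and $b_D$. This prepares $\phi$ in seven layers.

**Soundness.** Suppose that the formula is unsatisfiable, and that a depth-7 circuit has fidelity $1-\tau$ with $\phi$. Let $1-p_r$ and $p_r\le1/2$ be the Schmidt weights of $(x_r,y_r)$ after layer 1. For each demand $D$, choose a route $r(D)$ with the largest $p_r$.

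The output marginal on $X_D=\{x_r:r\text{ a route of }D\}$ is unitarily equivalent to $\bigotimes_r\operatorname{diag}(1-p_r,p_r)$. The corresponding marginal of $\phi$ has rank two. So the two largest eigenvalues of this product sum to at least $1-\tau$, which means
$$\prod_{r\ne r(D)}(1-p_r)\ge1-\tau. \tag{14}$$

Some chosen variable route $r=r(D)$ conflicts with a chosen clause route $r'=r(D')$. For the other routes of $D$ and $D'$, change the first gate so that it prepares only its leading Schmidt product vector. By (14), the new output is within trace distance $3\sqrt\tau$ of $\phi$. Let $p$ be its probability of passing both Bell tests, on $(a_D,b_D)$ and $(a_{D'},b_{D'})$. Let $\nu$ be its marginal on $a_Da_{D'}$. Then
$$p\ge1-3\sqrt\tau,\qquad \|\nu\|\le\tfrac14+3\sqrt\tau. \tag{15}$$

Cut the modified circuit just after the layer containing $(y_{r'},y_r)$, and let $\omega$ be the state there. Put $X=X_D\cup X_{D'}$. Let $J=\{y_{r_1}\}$ if $r'=r_1$, and $J=\{y_{r_1},z_{r_1},y_{r_2}\}$ if $r'=r_2$. Let $Y$ be the qubits outside $X\cup J\cup\{y_r\}$.

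After layer 1, the set $X\cup\{y_r,y_{r'}\}$ is in a pure state. No path leads from it to $Y$ between layer 1 and the cut. Thus $\omega_{XY}=\omega_X\otimes\omega_Y$. Averaging over the four Pauli operators on $y_r$ gives
$$\omega_{XYy_r}\preceq4\,\omega_X\otimes\omega_Y\otimes I/2 .$$

After the cut, $a_Da_{D'}$ is produced from $X$ alone. Likewise $b_Db_{D'}$ is produced from $Y\cup\{y_r\}$ alone; here we use that $r_1$ and $r_2$ belong to different clauses. The two Bell pairs form a maximally entangled vector $\Phi$ of Schmidt rank four. So, for some state $\nu'$,
$$p\le4\langle\Phi|\nu\otimes\nu'|\Phi\rangle=\operatorname{tr}(\nu\,\nu'^{\mathsf T})\le\|\nu\| .$$
Together with (15), this forces $\tau\ge1/64$.

**Amplification.** Take 300 disjoint copies of the architecture and the target. Optimal fidelities multiply, and $(63/64)^{300}<1/100$. Each cell still holds $O(1)$ qubits. Enlarge the cells by a constant factor, and pad with idle qubits in state $|0\rangle$. This gives a square grid with $O(m^2)$ qubits and gates of bounded range. ∎
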